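# Collision-Free Ergodic Coverage up to the Sphere-Packing Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

How many agents can cover a density $f$ ergodically if they must stay a distance $r$ apart? We determine this capacity asymptotically in every dimension $d\ge2$, for positive continuous targets on the closure of a bounded connected Lipschitz domain. The threshold is $Nr^d\|f\|_\infty=\kappa_d$, where $\kappa_d$ is the number density of the densest packing of balls of unit diameter. At any fixed fraction below the threshold, every agent of a large fleet can be exactly ergodic without collisions and without leaving the domain. The speed, acceleration and convergence bounds do not depend on $N$.

We also prove a general deconfliction theorem in $\mathbb R^d$. Suppose a finite family of planned paths has speed at most $1$, and its density in cubes of side $\ell\ge r$ never exceeds $1-\varepsilon$ times the packing density. Then the plan can be followed without collisions, within distance $C(d,\varepsilon)\ell$, at speed at most $1+\varepsilon$ and acceleration at most $1/\ell$. Each agent's mean kinetic energy increases by $O(\varepsilon)$. The paths may cross in any number of directions, even in the plane. Both constructions are centralized and use agents that can stop.

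## 1 Introduction

A trajectory $x_i$ covers a probability density $f$ *ergodically* when

$$\frac1T\int_0^T\varphi(x_i(t))\,dt\;\xrightarrow{T\to\infty}\;\int\varphi f\qquad\text{for all bounded continuous }\varphi. \tag{1}$$

A physical fleet must also satisfy

$$|x_i(t)-x_j(t)|\ge r\qquad\text{for all }t\text{ and all }i\ne j. \tag{2}$$

Aghazadeh, Malekzadeh, Ghasemi and Pishro-Nik [1] obtain (1), up to a learning error, by passing a latent ergodic trajectory through a learned map. Their agents share the map and use independent latent trajectories. This gives a pooled statistical error $O(1/\sqrt{NK})$ for $N$ agents and $K$ cycles. However, by the birthday bound, independent agents violate (2) at a typical instant once $N\gg r^{-d/2}$.

The authors of [1] point out that (1) constrains only the marginal law of each agent, so the joint law is free to encode collision avoidance. They leave open when a suitable joint law exists and what it costs to fly.

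There is a static obstruction: no region can hold more agents than fit in a densest packing. Motion could add further obstructions. Nearly close-packed agents might jam, and streams with different headings might be unable to cross without slowing down. We show that, asymptotically, the static obstruction is the only one.

**Our approach: separate the streams one scale at a time.** Two streams can pass through each other if they are arranged in thin lanes parallel to their relative velocity. We form such lanes for one pair of velocities, then form much thinner lanes for the next pair, and so on. The lanes must be rebuilt regularly, but the required displacements are small compared with the distance flown between rebuilds. A routing lemma, valid arbitrarily near close packing, carries out these displacements in a small fraction of the total time.

**Contributions.**

1. We prove a *deconfliction theorem* (Theorem 1). In dimension $d\ge2$, a plan that stays a fixed fraction below packing density can be tracked without collisions, with arbitrarily small increases in maximal speed and mean kinetic energy. The constants depend on neither the fleet size nor the horizon.
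2. We apply it to independent pushforward fleets (Corollary 1) and to motion planning with prescribed endpoints (Corollary 2).
3. We construct collision-free fleets with *exact* marginals and hard no-fly zones, for positive continuous targets on bounded connected Lipschitz domains (Theorem 2).
4. With a matching obstruction (Proposition 1), this gives the *capacity law*, including its constant (Corollary 3).

**Notation.** Norms are Euclidean, and $|Q|$ is the volume of $Q$, or its cardinality if $Q$ is finite. Cubes are half-open and axis-parallel unless stated otherwise. Constants $c,C$ may change from line to line.

## 2 Problem Setup

### 2.1 Packing Density

A *configuration* is a finite labeled family of points in $\mathbb R^d$. It is *$r$-separated* if points with different labels are at least $r$ apart. Let $\mathsf n(R)$ be the largest size of a $1$-separated subset of $[0,R)^d$. The packing constant is the classical limit

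$$\kappa_d=\lim_{R\to\infty}\mathsf n(R)/R^d .$$

It is known that $\kappa_2=2/\sqrt3$ and $\kappa_3=\sqrt2$ [2, 3]. Our proofs use only the definition.

### 2.2 Plans, Load and Fleets

A *plan* is a finite family of $1$-Lipschitz paths $\gamma_i:[0,\infty)\to\mathbb R^d$. The paths may meet or coincide. A plan with a finite horizon is extended by constant paths.

A plan has *load at most $\theta$ at scale $\ell$* if, at every time, every cube of side $\ell$ contains at most

$$\theta\,\kappa_d\,(\ell/r)^d$$

agents. Load $1$ corresponds to close packing. A *collision-free fleet* is a family of continuous trajectories satisfying (2).

## 3 Theoretical Guarantees

### 3.1 Deconfliction

**Theorem 1 (Deconfliction).** *Let $d\ge2$ and $0<\varepsilon<1$. There is $C=C(d,\varepsilon)$ with the following property. Let $\ell\ge r>0$, and let $(\gamma_i)$ be a plan with load at most $1-\varepsilon$ at scale $\ell$. Then there are a smooth collision-free fleet $(x_i)$ and a time $0<L\le C\ell$ such that, for every agent $i$:*

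*(a) $|x_i(t)-\gamma_i(t)|\le C\ell$ for all $t\ge0$;*

*(b) $|\dot x_i(t)|\le1+\varepsilon$ and $|\ddot x_i(t)|\le1/\ell$ for all $t\ge0$;*

*(c) for every $J=[kL,(k+1)L]$, $k=0,1,\dots$, and every convex $\Psi:\mathbb R^d\to\mathbb R$ that is $1$-Lipschitz on the ball of radius $2$,*

$$\frac1L\int_J\Psi(\dot x_i)\,dt\le\frac1L\int_J\Psi(\dot\gamma_i)\,dt+\varepsilon. \tag{3}$$

The proof is in Appendices A–C.

**Interpretation.** The choices $\Psi(v)=|v|$ and $\Psi(v)=|v|^2/4$ control each agent's path length and kinetic energy. The choice $\Psi(v)=|v-w|$ shows that the velocity stays close to the planned one, on average, wherever the plan has nearly constant velocity.

The acceleration bound depends on $\ell$ and not on $r$. It therefore stays fixed as the agents become smaller and more numerous. Its order is optimal for general plans: following a unit-speed reversal within distance $\Delta$ requires acceleration at least $1/(4\Delta)$, by a second difference with step $4\Delta$.

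**Corollary 1 (Independent agents).** *Let $d\ge2$. Let $\gamma$ be a random $1$-Lipschitz path in a fixed bounded set, such that every $\gamma(t)$ has a density bounded by $\rho_{\max}$. Fix $\varepsilon\in(0,1)$ and $\Delta>0$. Take $N$ independent copies, with $N$ large and*

$$Nr^d\rho_{\max}\le(1-\varepsilon)\kappa_d .$$

*With probability at least $1-C(1+T)e^{-cN}$, they can be tracked on $[0,T]$ within distance $\Delta$ by a collision-free fleet. This fleet has speed at most $1+\varepsilon$ and acceleration at most $C(d,\varepsilon)/\Delta$, and it satisfies (3). The constants do not depend on $N$, $r$ or $T$.*

This applies to a Lipschitz image of the radial process of [1], provided the image density is bounded. One rescales time and makes the process continuous by turning the heading gradually during each inward leg, through an independent uniform angle. The heading remains uniform, so the marginal is unchanged. Deconfliction then changes each time average of an $L_\varphi$-Lipschitz test function by at most $L_\varphi\Delta$.

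**Corollary 2 (Prescribed endpoints).** *In the setting of Theorem 1, suppose $(\gamma_i(0))$ and $(\gamma_i(T))$ are $(1+\varepsilon)r$-separated. Then a collision-free fleet joins these two labeled configurations exactly, in time $T+C(d,\varepsilon)\ell$, with the bounds in (b).*

### 3.2 Exact Coverage

Tracking leaves a small bias and may cross the boundary of the workspace. A second construction removes both defects. No-fly zones are holes in the domain $\Omega$.

**Theorem 2 (Exact coverage).** *Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, and let $f$ be a probability density that is positive and continuous on $\overline\Omega$. For every $\varepsilon\in(0,1)$ there are $N_0$ and $T_0$, depending only on $\Omega,f,\varepsilon$, with the following property. If $N\ge N_0$ and*

$$Nr^d\|f\|_\infty\le(1-\varepsilon)\kappa_d,$$

*there is a random smooth collision-free fleet of $N$ agents such that:*

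*(a) all agents stay in $\overline\Omega$, with speed and acceleration at most $1$;*

*(b) for every agent $i$, bounded measurable $\varphi$ and integer $K\ge1$, the average $S_{i,K}$ of $\varphi(x_i(t))$ over $[0,KT_0]$ satisfies*

$$\mathbb E\,S_{i,K}=\int\varphi f,\qquad\operatorname{Var}S_{i,K}\le\frac{3\|\varphi\|_\infty^2}{K};$$

*(c) almost surely, every agent satisfies (1).*

The proof is in Appendix D.

**Interpretation.** Each agent covers the whole target at the rate $O(1/\sqrt K)$ of [1], with no approximation floor. The cycle length $T_0$ does not grow with the fleet, even when the busiest region is $99\%$ full.

### 3.3 The Capacity Law

**Proposition 1 (Packing obstruction).** *Let $f$ be a bounded probability density and let $\varepsilon>0$. There is $c>0$ such that the following holds for large $N$. If $Nr^d\|f\|_\infty\ge(1+\varepsilon)\kappa_d$, then the pooled occupation measure $\bar\mu$ of any collision-free fleet, over any horizon, satisfies $W_1(\bar\mu,f)\ge c$.*

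In particular, $\kappa_d$ cannot be replaced by a larger constant in Theorem 1, since Corollary 1 would then contradict Proposition 1. Combining the proposition with Theorem 2 gives the capacity.

**Corollary 3 (Capacity).** *Let $d,\Omega,f$ be as in Theorem 2. Let $r_N$ be the supremum of those $r$ for which $N$ continuous trajectories in $\overline\Omega$ can satisfy both (1) and (2). Then*

$$\lim_{N\to\infty}Nr_N^d=\frac{\kappa_d}{\|f\|_\infty}.$$

*The limit is $2/(\sqrt3\,\|f\|_\infty)$ in the plane and $\sqrt2/\|f\|_\infty$ in three dimensions.*

Obstacles and narrow passages can thus affect the cycle length $T_0$, but they enter the leading-order capacity only through $\|f\|_\infty$. Corollaries 1 and 2 and Proposition 1 are proved in Appendix E.

## 4 Related Work

**Safe ergodic control.** Multi-agent ergodic coverage goes back to Mathew and Mezić [4]. Safety has been imposed through barrier constraints and quadratic programs [5, 6, 7], and [1] proposes penalties on a joint map. To our knowledge, none of these works determines the fleet size at which safety and coverage become incompatible.

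**Dense motion planning.** The closest results to Theorem 1 concern the time needed to rearrange labeled robots. Demaine, Fekete, Keldenich, Meijer and Scheffer [8] obtain a constant-factor overhead on planar grids and for well-separated discs. They also show that the overhead is unbounded for tightly packed discs. Chinta, Han and Yu [9] obtain constant-factor guarantees at area fractions slightly above one half. Guo and Yu [10] obtain asymptotic factors between $1$ and $1.5$ for random instances on grids.

Our Lemmas 1 and 2 join any two $(1+\varepsilon)r$-separated configurations in free space in time $O_{d,\varepsilon}(D+r)$ at unit speed, where $D$ is the largest displacement. Theorem 1 then reduces the overhead to a factor $1+\varepsilon$ and an additive term, relative to any plan of load at most $1-\varepsilon$. It also controls acceleration.

Three routing ideas are borrowed. Tiles at the scale of the displacement appear in [8]. Factoring a permutation along coordinate lines is classical [11]. Sorting a row by recursive halving under an acceleration bound is used for atom arrays by Xu et al. [12].

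**Generalized flows.** Brenier [13] relaxed incompressible flows to probability laws on paths that may cross. Shnirelman [14] approximated such laws by smooth incompressible flows in dimension at least three. Corollary 1 is a hard-sphere counterpart, valid also in the plane. Its density ceiling is of the kind postulated in crowd models [15]. Iterated lamination is a standard idea in the theory of microstructure [16].

**Hard-core densities.** Whether a density is the intensity of a random hard-sphere configuration is a question from statistical mechanics [17]. Jex, Lewin and Madsen [18] use packings to represent densities below the packing bound with a variable number of particles. Theorem 2 also starts from randomly shifted packings. It additionally fixes the number of agents, connects the configurations by flyable motions, and accounts exactly for the time spent in transit.

## 5 Conclusion

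For the targets considered here, the sphere-packing density is the exact asymptotic limit on collision-free ergodic coverage. Below it, crossing plans can be deconflicted with almost no loss of speed, and exact coverage is possible with a cycle length independent of the fleet size.

**Limitations and future work.** The constants are very large for small $\varepsilon$, so the results describe what is possible and do not give a practical planner. The constructions are centralized, and they assume that agents can stop and accelerate in any direction. Theorem 1 bounds acceleration but does not keep it close to that of the plan. Theorem 2 does not track a given plan, and we do not prove a pooled $1/\sqrt{NK}$ rate for it. The optimal dependence on $\varepsilon$ remains open.

## Appendix A. Routing Near Close Packing

In Appendices A–C we rescale space and time so that $r=1$.

A *move of size $s$* takes $(y_i)$ to $(y_i')$, where $|y_i'-y_i|\le s$ and $((1-u)y_i+uy_i')$ is $1$-separated for all $u\in[0,1]$. A finite sequence of moves of sizes $s_k$ has *cost* $\sum_k\sqrt{s_k}$.

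Suppose the cost is at most $\Gamma$ and time $\tau$ is available. Give move $k$ the time $\tau\sqrt{s_k}/\Gamma$, and let $u$ follow a fixed smooth step that is constant near both ends. Since $\sqrt{s_k}\le\Gamma$, the resulting smooth motion has

$$\text{speed}\le C\Gamma^2/\tau,\qquad\text{acceleration}\le C\Gamma^2/\tau^2. \tag{4}$$

**Lemma 1 (Parking lattice).** *Let $d\ge2$ and $0<\eta\le1/20$. There are $b,A\ge1$ and $S\subset[0,b)^d$, with $|S|\ge(1-\eta)\kappa_db^d$, such that $\Lambda=S+b\mathbb Z^d$ is $1$-separated and the following hold. We call the cubes of the grid $b\mathbb Z^d$ cells.*

*(a) A $(1+3\eta)$-separated configuration has at most $(1-\eta)|S|$ agents per cell. It can be brought onto $\Lambda$ at cost at most $A$. Each agent ends in its original cell and stays within distance $A$ of it.*

*(b) Let the agents occupy distinct sites of $\Lambda$. Take disjoint boxes, each a cube of $n^d$ cells, and a permutation of the sites of each box. All these permutations can be carried out at total cost at most $A\sqrt n$. Each agent stays within distance $A$ of its box, or of its site if it is in no box.*

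*Proof.* Here "bounded" means bounded in terms of $d$ and $\eta$.

**Step 1: Sites and lanes.** Choose $a\in(1,1+\eta]$ with $a^{-d}>1-\eta$. For large $b$ there is an $a$-separated set $S\subset[0,b-3a]^d$ of the required size. Since $(1+3\eta)^{-d}<(1-\eta)^2$, we may also arrange that

$$\mathsf n\big(b/(1+3\eta)\big)\le(1-\eta)|S|,\qquad(1+3\eta)(1-3a/b)\ge a. \tag{5}$$

Add to each cell two auxiliary sites,

$$p=(b-2a)(1,\dots,1),\qquad p'=(b-a)(1,\dots,1).$$

The enlarged periodic set $\Lambda^+$ is $a$-separated. A *lane* is an axis-parallel line through an auxiliary site. Because $d\ge2$, every lane is at distance at least $a$ from $\Lambda$ and from every other parallel lane.

**Step 2: Rearranging one cell.** Let $Y,Y'$ be $a$-separated configurations that differ only for agents lying in one given cell in both. We join them by a bounded number of moves of bounded size, all inside a ball of bounded radius.

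Put the origin at the center of the cell and set $\Phi(x)=\psi(|x|)x/|x|$. Here $\psi(t)=30t$ for $t\le\sqrt d\,b$. Beyond that, $\psi$ has slope $1/a$ until it meets the identity, and it equals the identity afterwards.

Every convex combination of $\psi$ and the identity is at least $t$ and has slope at least $1/a$. The corresponding radial map therefore has an $a$-Lipschitz inverse. Hence $Y\to\Phi(Y)$ and $\Phi(Y')\to Y'$ are moves.

Near the enlarged cell, both $\Phi(Y)$ and $\Phi(Y')$ are $30$-separated. If an agent to be moved is within distance $5$ of a destination, push it straight away from that destination to distance $5$. The nearby agents and destinations now form a $5$-separated set.

Send the agents to their destinations one at a time along straight segments. When a segment crosses the ball of radius $2$ around another agent, replace the crossing by two chords of a great circle, each spanning at most a right angle. These chords stay at distance at least $\sqrt2$ from that agent and at least $3$ from the others. Only a bounded number of segments is needed.

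Cells whose indices agree modulo a large fixed integer can be treated simultaneously. Thus all cells can be rearranged at bounded total cost, provided the configuration is $a$-separated whichever cells have been completed. In particular, any permutation of $\Lambda^+$ that preserves every cell has bounded cost.

**Step 3: Proof of (a).** The count follows from (5). Contract each cell toward its lower corner by a factor $\mu$ decreasing from $1$ to $1-3a/b$. For agents $x,x'$ in the cells with indices $k,k'$, the difference becomes

$$\mu(x-x')+(1-\mu)b(k-k').$$

The two terms never have opposite signs in a coordinate, so the norm is at least $\mu|x-x'|\ge a$. After this move, each cell's agents lie in its copy of $[0,b-3a]^d$. Step 2 places them on $S$.

**Step 4: Proof of (b).** A permutation of a finite product $X\times Y$ is a product of three permutations, changing only the $X$-, the $Y$- and the $X$-coordinate respectively. To see this, join the initial and final $Y$-coordinates of each element by an edge. The resulting bipartite multigraph is $|X|$-regular, so König's theorem gives a proper edge coloring by $X$. Use the color as the intermediate $X$-coordinate.

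By induction, a permutation of $\{1,\dots,n\}^d\times S$ is a product of $2d+1$ permutations, each changing one coordinate. Step 2 handles the $S$-coordinate.

For a spatial coordinate, treat the slots $s\in S$ one after another. Exchange the contents of $s$ and $p$ in every cell of the boxes. It remains to permute $n$ consecutive $p$-sites on each lane in each box, and then exchange back. Regard empty sites as occupied by dummy agents.

Transfer the agents destined for the first half of the row to their $p'$-sites. In a single move, slide them in order to the first half, while the others slide in order to the second half. Order-preserving interpolation keeps agents on a lane at least $b$ apart. Transfer back from $p'$ to $p$, and repeat in both halves simultaneously.

All lanes and boxes are treated in parallel. The cost is at most

$$\sum_{0\le k\le\lceil\log_2n\rceil}\Big(C+\sqrt{b\lceil n2^{-k}\rceil}\Big)\le C\sqrt n.\qquad\square$$

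Let $D$ be a multiple of $b$, and call the cubes of the grid $D\mathbb Z^d$ *tiles*. Two tiles *touch* if their closures meet.

**Lemma 2 (Routing).** *Take two configurations of the same agents on distinct sites of $\Lambda$, each occupying at most a fraction $1-\eta$ of the sites of every tile. For each pair of initial and final tiles that occurs, fix a route of at most $m$ steps between touching tiles. If $D\ge D_0(d,\eta,m)$, the configurations can be joined at cost at most $C(d,\eta,m)\sqrt D$. Every agent stays within distance $2\sqrt d\,D+A$ of the union of the routes.*

*Proof.* Let $q$ be the number of sites per tile. Each tile lies on at most $R=(2m+1)^{2d}$ routes. Put $k=\lceil2R/\eta\rceil$.

Use $k$ rounds. On a route with $g$ agents, send batches so that $\lfloor jg/k\rfloor$ agents have arrived after round $j$. At that point, the population of each tile exceeds a convex combination of its initial and final populations by at most $R$. During a round, the batches in transit add at most $R(q/k+1)$. The population is therefore always at most

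$$(1-\eta/2)q+2R\le q,$$

provided $D$ is large.

In each round, advance the batches one step at a time. Two touching tiles lie in a common box of one of the $2^d$ grid partitions into boxes of side $2D$. No tile overflows, so each step can be realized by $2^d$ applications of Lemma 1(b). A final permutation within each tile completes the motion. $\square$

## Appendix B. Separating Two Streams

**Lemma 3 (Rounding).** *Let $\phi_i$ be finitely many compactly supported probability densities, let $\rho=\sum_i\phi_i$, and let $s>0$. There are points $z_i$ with $\phi_i(z_i)>0$ such that every cube $Q$, of any orientation, satisfies*

$$\#\{i:z_i\in Q\}\le\int_{Q^+}(\rho+s^{-d}),$$

*where $Q^+$ is the $\sqrt d\,s$-neighborhood of $Q$.*

*Proof.* Give each cube $E$ of the grid $s\mathbb Z^d$ exactly $\lceil\int_E\rho\rceil$ seats. Allow agent $i$ to sit in $E$ if $\int_E\phi_i>0$. Any $k$ agents have access to at least $k$ seats, so Hall's theorem seats everyone. Choose $z_i$ in the assigned cube with $\phi_i(z_i)>0$. All grid cubes meeting $Q$ lie in $Q^+$. $\square$

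Fix distinct velocities $v_1,\dots,v_n$ of norm at most $2$. A *flight* on a closed time interval is a finite family of affine paths with velocities from this list. *Class $j$* consists of the agents with velocity $v_j$. A family of paths has *density at most $\theta$ at scale $h$* if every cube of side $h$ always contains at most $\theta h^d$ agents.

**Lemma 4 (Lamination).** *Let $d\ge2$. There is $C=C(d,n)$ such that the following holds for $\zeta>0$ small in terms of $d,n$, for $h\ge\zeta^{-11}$ and for $\theta\le\kappa_d$. Let $y$ be a flight on $I$ with density at most $\theta$ at scale $h$. There is a flight $\bar y$ on $I$, with $|\bar y_i-y_i|\le Ch$, such that every subinterval $I'$ of length $\zeta^4h$ carries a flight $y'$ satisfying:*

*(i) $|y_i'-\bar y_i|\le C\zeta^5h$;*

*(ii) classes $1$ and $2$ stay at distance at least $\zeta^8h$;*

*(iii) the density is at most $\theta+C\zeta$ at scale $\zeta^9h$.*

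*Each agent has the same velocity in $y$, $\bar y$ and $y'$.*

*Proof.* We always apply Lemma 3 with $s=\zeta^{10}h$. Then $s^{-d}\le\zeta$, and $|Q^+|\le(1+C\zeta)|Q|$ for cubes of side at least $\zeta^9h$.

**Step 1: Smoothing each class.** Let $\phi$ be the density of the sum of two independent uniform points of $[0,h)^d$. Put

$$\rho_j(t,x)=\sum_{i\text{ in class }j}\phi(x-y_i(t)).$$

After one convolution with the uniform density, the total is bounded by $\theta$. The second convolution preserves this bound and makes each term $C/h$-Lipschitz in $x$. Thus $\sum_j\rho_j\le\theta$. Since $\rho_j$ translates with velocity $v_j$, it is also $C/h$-Lipschitz in $t$.

Round each class at the initial time and let it fly with its own velocity. This defines $\bar y$. For every $t\in I$ and every cube $Q$ of any orientation, with center $x$ and side in $[\zeta^9h,\zeta^5h]$,

$$\#\{i\text{ in class }j:\bar y_i(t)\in Q\}\le\big(\rho_j(t,x)+C_0\zeta\big)|Q|, \tag{6}$$

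where $C_0\ge1$ depends only on $d$.

**Step 2: Forming lanes.** Let $t_0$ be the initial time of $I'$, and put $\lambda=\zeta^5h$. Choose a unit vector $\xi\perp v_1-v_2$. Take a cubic grid of side $\lambda$ with one axis along $\xi$ and a vertex at the origin. For a grid cube $Q$ with center $x$, set

$$m_j=\rho_j(t_0,x)+C_0\zeta\quad(j=1,2),\qquad\alpha_Q=\frac{m_1}{m_1+m_2}\ge c\zeta .$$

Let $Q_1$ and $Q_2$ be the parts of $Q$ where the fractional part of $\xi\cdot z/\lambda$ lies in

$$[\zeta\alpha_Q,(1-\zeta)\alpha_Q]\qquad\text{and}\qquad[\alpha_Q,1),$$

respectively. To each agent of class $j\in\{1,2\}$ with $\bar y_i(t_0)\in Q$, assign the uniform density on $Q_j$. Let $\rho_j'$ be the sum of these densities, translated with velocity $v_j$. By (6),

$$\rho_j'(t_0,\cdot)\le\frac{m_1+m_2}{1-2\zeta}\quad\text{on }Q_j. \tag{7}$$

Round these two classes, and leave the other classes as in $\bar y$. This defines $y'$ and gives (i).

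**Step 3: Separation.** Suppose a point of $Q_1$ and a point of $Q_2'$ come within distance $\lambda$ during $I'$. Then the centers of $Q$ and $Q'$ are within $C\zeta^4h$. As a function of the center, $\alpha$ is $C/(\zeta h)$-Lipschitz. Hence $|\alpha_Q-\alpha_{Q'}|\le C\zeta^3$.

The $\xi$-component of the difference of the two points is constant in time. Its distance from $\lambda\mathbb Z$ is at least

$$\lambda(\zeta\alpha_Q-C\zeta^3)\ge c\zeta^7h\ge\zeta^8h .$$

Thus the supports of $\rho_1'$ and $\rho_2'$ stay at least $\zeta^8h$ apart. This proves (ii).

**Step 4: Density.** Disjointness of the supports, (7) and the Lipschitz bound give

$$\rho_1'+\rho_2'\le\rho_1+\rho_2+C\zeta\qquad\text{on }I'\times\mathbb R^d.$$

Use the bound of Lemma 3 for these two classes and (6) for the others. Summing gives (iii). $\square$

## Appendix C. Proof of Theorem 1 (Deconfliction)

**Step 1: Scales.** Put $\eta=\varepsilon/20$ and $\theta=(1-\varepsilon)\kappa_d$. Take $\Lambda$ and $b$ from Lemma 1, and fix an integer $M\ge\sqrt d/\eta$. Our velocities are the $n$ points of $M^{-1}\mathbb Z^d$ of norm at most $1+\eta$. Let $P=\binom n2$.

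Let $1/\zeta$ be an integer, large in terms of $d$ and $\varepsilon$. In Steps 2–6, constants $C$ depend on $d$ and $\varepsilon$ but not on $\zeta$. Let $h_P$ be the least multiple of $Mb$ exceeding $C_*\ell$, where $C_*=C_*(d,\varepsilon,\zeta)$ is large. Define

$$h_k=\zeta^{-9(P-k)}h_P,\qquad\tau_k=\zeta^{-5}h_k\quad(0\le k\le P),\qquad L=\tau_{-1}=\zeta^{-2}\tau_0 .$$

Then $\tau_{k+1}=\zeta^4h_k$ for $0\le k<P$. Since $\ell\ge1$, we have $L\le C(d,\varepsilon,\zeta)\ell$.

A *level-$k$ interval* lies between consecutive multiples of $\tau_k$. These partitions are nested. We call the intervals of length $L$ *epochs*.

**Step 2: Finitely many velocities.** At each multiple of $\tau_0$, round $\gamma_i$ to the nearest point of $(\tau_0/M)\mathbb Z^d$, and interpolate linearly. Call the result $p_i$. We have $|p_i-\gamma_i|\le2\tau_0$. On each level-$0$ interval, $\dot p_i$ is one of our velocities and is within $\eta$ of the mean of $\dot\gamma_i$.

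Enlarge a cube of side $\zeta L=\tau_0/\zeta$ by $2\tau_0$ on each side, and cover it by cubes of side $\ell\le\tau_0$. This shows that $(p_i)$ has density at most $\theta+C\zeta$ at scale $\zeta L$.

In each epoch, group the agents by their sequence of velocities. There are at most $n^{\zeta^{-2}}$ groups, and each group moves by a common translation. Assign to agent $i$ the uniform density on $p_i(t)+[0,\zeta L)^d$. These densities sum to at most $\theta+C\zeta$ at every time.

Apply Lemma 3 to each group at the start of the epoch, with mesh $\zeta h_0$. For large $C_*$, we have $n^{\zeta^{-2}}(\zeta h_0)^{-d}\le\zeta$. We obtain paths $y_i^0$ with density at most $\theta+C\zeta$ at scale $h_0$. The offsets $y_i^0-p_i$ are constant on epochs and bounded by $C\zeta L$.

**Step 3: Separating all classes.** List the $P$ pairs of velocities. For $k=1,\dots,P$, apply Lemma 4 to the $k$-th pair, to the flight $y^{k-1}$ on each level-$(k-1)$ interval, with $h=h_{k-1}$. This produces flights $y^k$ on the level-$k$ intervals. They have density at most $\theta+C\zeta\le\kappa_d$ at scale $h_k$, and the $k$-th pair of classes stays at distance at least $h_k/\zeta$.

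At the start of each level-$P$ interval, place the agents on distinct sites of $\Lambda$, each within its own cube of the grid $h_P\mathbb Z^d$. There are enough sites for small $\zeta$. Let the agents fly with unchanged velocities, and call the resulting paths $z_i$.

All displacements made after separating the $k$-th pair add up to at most $Ch_k$. That pair therefore stays at distance at least $h_k/\zeta-Ch_k\ge1$. Within a class, the agents move rigidly. Hence each flight of $(z_i)$ is collision-free. It ends on $\Lambda$, because $\tau_Pv\in b\mathbb Z^d$ for each of our velocities $v$.

**Step 4: Sizes of the jumps.** Collect the displacements according to the intervals on which they are constant. This gives

$$z_i=p_i+\sum_{k=-1}^Pw_i^k,\qquad|w_i^k|\le C\zeta\tau_k,$$

with $w_i^k$ constant on level-$k$ intervals. Indeed, the lamination at level $k$ contributes $C\zeta^5h_{k-1}=C\zeta\tau_k$. The subsequent smoothing, or the final placement if $k=P$, contributes $Ch_k$.

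Consider a positive multiple of $\tau_P$, and let $k$ be minimal such that it is a multiple of $\tau_k$. At this time every agent jumps by at most $D_k=C_1\zeta\tau_k$, where $C_1=C_1(d,\varepsilon)$ is a positive integer. The length $D_k$ is a multiple of $h_P$ and is at least $\zeta^{-4}h_P$.

The configurations before and after the jump each lie within $\sqrt d\,h_P$ of one with density at most $\theta+C\zeta$ at scale $h_P$. A tile of side $D_k$ therefore contains at most

$$(\theta+C\zeta)D_k^d\le(1-\eta)^2\kappa_dD_k^d$$

agents. Lemma 2, with $m=1$, replaces the jump by moves of cost at most $C\sqrt{\zeta\tau_k}$.

**Step 5: Timing.** Allot time $\sqrt\zeta\,\tau_k$ to these moves. By (4), their speed is at most $C\sqrt\zeta\le1$. Their acceleration is at most $C/\tau_k\le C\zeta^5/\ell\le1/\ell$.

An epoch contains at most $L/\tau_k$ jumps of level $k$, counting a jump at its right endpoint. All replacements together take time at most

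$$(P+2)\sqrt\zeta\,L\le\eta L.$$

Share the remaining time equally among the flights, so that the epoch still lasts $L$. Each flight receives a time $\tau'\in[(1-\eta)\tau_P,\tau_P]$. Run it with a smooth time change $\sigma:[0,\tau']\to[0,\tau_P]$ that is onto, common to all agents and constant near both ends, with

$$0\le\sigma'\le1+4\eta,\qquad|\sigma''|\le C/\tau_P .$$

A common time change preserves separation. The speed is at most $(1+\eta)(1+4\eta)\le1+\varepsilon$, and the acceleration is at most $C/\tau_P\le1/\ell$. This defines the smooth collision-free fleet $(x_i)$ and proves (b).

**Step 6: Tracking and energy.** At the start of an epoch, $|x_i-\gamma_i|\le C\zeta L\le L$. The relative speed is at most $3$, so $|x_i-\gamma_i|\le4L$ throughout. This proves (a).

For (c), subtract a constant so that $\Psi(0)=0$. Since $\int\sigma'\ge\tau'$ and $\sigma'\le1+4\eta$, we have $\int|\sigma'-1|\le8\eta\tau_P$. A flight with velocity $v$ therefore contributes

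$$\int_0^{\tau'}\Psi(\sigma'v)\,dt\le\tau_P\Psi(v)+9\eta|v|\tau_P\le\tau_P\big(\Psi(v)+10\eta\big).$$

The replacements of the jumps contribute at most $\eta L$ per epoch $J$. Jensen's inequality on each level-$0$ interval gives

$$\int_J\Psi(\dot p_i)\le\int_J\Psi(\dot\gamma_i)+\eta L.$$

The total excess is at most $12\eta L\le\varepsilon L$. $\square$

## Appendix D. Proof of Theorem 2 (Exact Coverage)

Increase $r$ so that $Nr^d\|f\|_\infty=(1-\varepsilon)\kappa_d$. Constants below depend only on $\Omega,f,\varepsilon$, and $o(1)$ refers to $N\to\infty$. Choose $\eta\le1/20$ with

$$(1-\eta)(1+5\eta)^{-d}\ge1-\varepsilon/2.$$

We use Appendix A with all lengths multiplied by $r$.

**Step 1: Routing inside the domain.** There are a smooth $\eta$-Lipschitz vector field $V$ and $\sigma>0$ such that, for $x\in\overline\Omega$ and $u\in[0,1]$,

$$x+uV(x)\in\overline\Omega,\qquad\operatorname{dist}(x+V(x),\Omega^c)\ge\sigma .$$

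To construct $V$, take finitely many Lipschitz boundary charts with inward directions $e_j$. Choose smooth cutoffs $\chi_j\ge0$, compactly supported in the charts, whose sum is at least $1$ near the boundary. Let $V$ be a small multiple of $\sum_j\chi_je_j$. Adding its terms one at a time never leaves $\overline\Omega$. Near the boundary, adding the largest term last gives the clearance.

Put $F=\mathrm{id}+V$. If $H\subset\overline\Omega$ is $(1+5\eta)r$-separated, then $H\to F(H)$ is a move and $F(H)$ is $(1+3\eta)r$-separated.

Choose a multiple $D$ of $br$ between $\sigma/(20\sqrt d)$ and $\sigma/(10\sqrt d)$. The tiles meeting the connected set $F(\overline\Omega)$ form a connected graph of bounded size. By Lemmas 1(a) and 2, for large $N$, any two labeled $(1+3\eta)r$-separated $N$-point configurations in $F(\overline\Omega)$ can be joined at bounded cost. The agents stay at distance at least $\sigma/2$ from $\Omega^c$.

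The constructions are explicit, and we fix measurable tie-breaking rules that do not use the agents' labels.

**Step 2: Random configurations with exactly $N$ points.** We claim that there is $e_0\in(0,\min f)$ with the following property. For every measurable probability density $h$ on $\Omega$ with $|h-f|\le e_0$, there is a random $(1+5\eta)r$-separated $N$-point set $H\subset\Omega$ with intensity

$$N\big(h+o(1)\big). \tag{8}$$

The error is in $L^\infty$ and is uniform in $h$. No continuity of $h$ is assumed.

The periodic set $\Lambda'=(1+5\eta)r\Lambda$ has number density $\varrho\ge(1-\varepsilon/2)\kappa_dr^{-d}$. Hence

$$Nf/\varrho\le\frac{1-\varepsilon}{1-\varepsilon/2}<1.$$

Fix a nondegenerate compact interval inside the projection of $\Omega$ on the first axis, and draw $c$ uniformly from it. Consider the two sides $\Omega\cap\{x_1<c-r\}$ and $\Omega\cap\{x_1>c+r\}$. Their $f$-masses are bounded below. On each side, let $\bar h$ be the multiple of $f$ with the same integral as $h$. Then $\bar h=f+O(e_0)$.

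Use a fair coin to name one side $U$ and the other $W$. Draw independent uniform shifts $u,w$ of $\Lambda'$ modulo its period. Define weights

$$p(x)=\begin{cases}N(2h-\bar h)(x)/\varrho,&x\in U\cap(\Lambda'+u),\\ \beta N\bar h(x)/\varrho,&x\in W\cap(\Lambda'+w),\end{cases}$$

where $\beta$ makes the weights sum to $N$. Thus $\beta=(1-X_U)/X_W$, where

$$X_U=\varrho^{-1}\sum_{U\cap(\Lambda'+u)}(2h-\bar h),\qquad X_W=\varrho^{-1}\sum_{W\cap(\Lambda'+w)}\bar h .$$

Riemann sums of $f$ over either side converge uniformly in $c$ and in the shift. Hence $X_W=\int_Wh+o(1)$ and $\beta=1+O(e_0)+o(1)$. For small $e_0$ and large $N$, all weights lie in $[0,1]$.

Averaging $X_U$ over $u$ gives exactly $\int_Uh$, and the gap between the sides has mass $O(r)$. Therefore the conditional mean of $\beta$, given $c$, the coin and $w$, is $1+o(1)$ uniformly.

Lay intervals of lengths $p(x)$ end to end on $[0,N)$. Keep the points whose intervals meet an independent uniform translate of $\mathbb Z$. This selects exactly $N$ points, each with probability $p(x)$.

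Given $c$ and the coin, the intensity is $N(2h-\bar h)$ on $U$ and $N(\bar h+o(1))$ on $W$. Averaging over the coin gives $N(h+o(1))$ outside the gap. Each point lies in the gap with probability $O(r)$. This proves (8).

**Step 3: Cycles.** Fix a $(1+3\eta)r$-separated set $B\subset F(\overline\Omega)$ of $N$ points; one exists by Step 2. For each $k\ge0$, independently draw a uniform labeling $B_k$ of $B$, a uniform vector $w_k\in[0,r]^d$, and a set $H_k$ from Step 2. Match $H_k$ to $B$ in lexicographic order, so that it inherits the labels of $B_k$.

In cycle $k\ge1$, the fleet performs the five phases

$$B_{k-1}+w_{k-1}\to B_{k-1}+w_k\to B_k+w_k\to F(H_k)+w_k\to F(H_k)\to H_k .$$

It then hovers, and finally reverses the last three phases. The second and third phases are the routes of Step 1 translated by $w_k$. The other phases are single moves with a fixed time profile.

By (4), each of the eight moving phases can be given a fixed duration $T_1$, independent of $N$, with speed and acceleration at most $1$. Let the hover last $T_0-8T_1$. The fleet is collision-free and stays in $\overline\Omega$, which proves (a).

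At every moving instant, the intensity is at most $Cr^{-d}\le CN$. In the first three phases, an $r$-separated set is translated by an independent vector in $[0,r]^d$ whose density is at most $2^dr^{-d}$. In the fourth and fifth phases, the bound follows from (8), because the maps $\mathrm{id}+uV$ are uniformly bi-Lipschitz and independent translations do not increase a bound on intensity.

The law of the fleet is invariant under relabeling. Hence all agents have the same mean occupation density $g[h]$ over a cycle. For a large fixed $T_0$ and all large $N$,

$$\|g[h]-h\|_\infty\le CT_1/T_0+o(1)\le e_0/2, \tag{9}$$

uniformly in $h$.

**Step 4: Removing the bias.** Set $f_1=f$, and define recursively

$$h_j=2f_j-f,\qquad f_{j+1}=2f_j-g[h_j]=f+h_j-g[h_j].$$

By (9) and induction, $\|f_j-f\|_\infty\le e_0/2$ and $\int f_j=1$. Thus every $h_j$ is admissible in Step 2, after a change on a null set.

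Since $f_j=\tfrac12g[h_j]+\tfrac12f_{j+1}$ and the $f_j$ are bounded,

$$f=\sum_{j\ge1}2^{-j}g[h_j].$$

In each cycle, independently choose $j$ with probability $2^{-j}$ and draw $H_k$ using $h_j$. Every agent now has mean occupation density exactly $f$.

**Step 5: Convergence.** The cycles are identically distributed. The even cycles are independent of each other, as are the odd cycles, and any two nonconsecutive cycles are independent. This gives the mean and variance in (b).

Apply the strong law to the even and odd cycles, for each agent and a countable dense subset of $C(\overline\Omega)$. An incomplete final cycle contributes $O(1/T)$. This proves (c). $\square$

## Appendix E. Remaining Proofs

**Proof of Corollary 1.** Increase $r$ so that $Nr^d\rho_{\max}=(1-\varepsilon)\kappa_d$. Put $\ell=\Delta/C(d,\varepsilon/2)$, with the constant of Theorem 1. Then $r\le\ell$ for large $N$. Choose $u>0$ with

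$$(1+3u)^d(1-\varepsilon)<1-\varepsilon/2.$$

Consider the agents in a cube of side $\ell$ at some time $t\le T$. At the preceding multiple of $u\ell$, they all lie in a cube of side $(1+3u)\ell$ with a corner in $u\ell\mathbb Z^d$. There are $O(1+T)$ relevant pairs of such times and cubes.

Each has expected population at most $N\rho_{\max}(1+3u)^d\ell^d$. This is below $(1-\varepsilon/2)\kappa_d(\ell/r)^d$ by a fixed multiple of $N$. Hoeffding's inequality and a union bound show that the load is at most $1-\varepsilon/2$ on $[0,T]$ with the stated probability. Now apply Theorem 1. $\square$

**Proof of Corollary 2.** Take $r=1$ and hold the plan constant after time $T$. Run the construction of Appendix C until the end of the epoch containing $T$. It starts and ends at rest on $\Lambda$, within $C\ell$ of the prescribed configurations.

Lemma 1(a) brings the prescribed configurations onto $\Lambda$. At each end, apply Lemma 2 with $m=1$ and tiles whose side is a sufficiently large multiple of $h_P$, still bounded by $C\ell$. The occupancy conditions follow from Lemma 1(a) and Step 4 of Appendix C.

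The cost is at most $C\sqrt\ell$. By (4), an additional time $C\ell$ suffices, with speed at most $1$ and acceleration at most $1/\ell$. $\square$

**Proof of Proposition 1.** Decrease $r$ so that $Nr^d\|f\|_\infty=(1+\varepsilon)\kappa_d$. By Lebesgue differentiation, there are concentric cubes $Q\subset Q'$, with $Q'$ strictly larger, such that

$$\int_Qf>\frac{\|f\|_\infty|Q'|}{1+\varepsilon}.$$

The definition of $\kappa_d$ bounds the number of agents in $Q'$ at every time. Hence

$$\bar\mu(Q')\le\frac{(\kappa_d+o(1))|Q'|}{Nr^d}=\frac{\|f\|_\infty|Q'|}{1+\varepsilon}+o(1).$$

Test the two measures against a fixed Lipschitz function lying between the indicators of $Q$ and $Q'$. The difference is bounded below by a positive constant, and therefore so is $W_1(\bar\mu,f)$. $\square$
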